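\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\PP}{\mathscr{P}^{x,y}_{T_1,T_2,T_3}}
\newcommand{\BB}{\overline{\mathcal{B}}_H}
\newcommand{\step}[1]{\smallskip\noindent$\diamond$ \emph{#1.}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Conditional sojourns of fBm queues]
{Conditional sojourns of fractional Brownian motion queues: a proof by convexity}
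\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the limit theorem of D\k{e}bicki, Hashorva and Liu
for conditional sojourn times of the stationary queue $Q$ driven by a fractional
Brownian motion with Hurst index $H\in(0,1)$. The theorem concerns two time
windows on the scale $u^{(2H-1)/H}$, a level $u\to\infty$, and a second level that
differs from $u$ by a fixed multiple of $u^{2H-1}$. Our proof uses neither the
double-sum method nor the exact tail asymptotics of $Q(0)$. It rests on one estimate,
derived from Ehrhard's inequality, for the effect of a small change of a linear
barrier on the probability of crossing it. For the levels $u$ and $(1+a)u$ with
$a>0$, the same argument, combined with the H\"usler--Piterbarg formula for the tail
of $Q(0)$, shows that the known asymptotic upper bound is exact.

\section{Introduction}

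The fluid queue with fractional Brownian input, introduced by Norros \cite{Nor94},
is a standard model of a buffer that receives self-similar traffic. Let
$B_H(t)$, $t\in\R$, be a fractional Brownian motion (fBm) with Hurst index
$H\in(0,1)$. Thus $B_H$ is continuous, centred and Gaussian, and
\begin{equation}\label{cov}
2\Cov(B_H(s),B_H(t))=|s|^{2H}+|t|^{2H}-|t-s|^{2H}.
\end{equation}
Given a service rate $c>0$, put $X(t)=B_H(t)-ct$. As in \cite{DHL23}, we work with
the continuous stationary process
\begin{equation}\label{queue}
Q(t)=\sup_{s\ge t}\,(X(s)-X(t)),\qquad t\in\R.
\end{equation}
The exact asymptotics of
\[
p(u)=\pk{Q(0)>u},\qquad u\to\infty,
\]
are due to H\"usler and Piterbarg \cite{HP99}. Suprema and infima of $Q$ over an
interval are treated in \cite{Pit01,DK14,DL16}, random intervals in \cite{DKKM26},
and the time spent above a high level in \cite{DHLM}.

D\k{e}bicki, Hashorva and Liu \cite{DHL23} asked how congestion in one time window
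affects congestion in another. For $x,y\ge0$ they studied
\begin{multline}\label{main}
\PP(\omega,u)\\
=\pk{\frac1{v(u)}\int_{T_2(u)}^{T_3(u)}\I(Q(t)>\omega)\,dt>y\ \Bigg|\
\frac1{v(u)}\int_0^{T_1(u)}\I(Q(t)>u)\,dt>x},
\end{multline}
where $v(u)$ is a constant times $u^{(2H-1)/H}$, the ratios $T_i(u)/v(u)$ have
positive finite limits, and the limiting windows are longer than $x$ and $y$
respectively. Their main theorem \cite[Thm 3.1]{DHL23} identifies the limit of
\eqref{main}, when $\omega-u$ is a fixed multiple of $u^{2H-1}$, as a ratio of two
Berman-type constants.

The proof in \cite{DHL23}, which is the only one we know of, finds the exact
asymptotics of the numerator and of the denominator by the uniform double-sum method
of \cite{DHLM}. A two-parameter Gaussian field is localised by Piterbarg's inequality,
and the remaining region is cut into a growing number of blocks. One then needs a
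Pickands-type lemma that is uniform over the blocks, bounds for adjacent and for
distant pairs of blocks, and a limit in the block length. This produces the Pickands
constant, which finally cancels. A streamlined account of the double-sum method
is given in the recent survey \cite{DHR26}.

We never compute the factor that cancels. Instead we compare both probabilities
with $p(u)$, in three steps.
\begin{enumerate}[(i)]
\item The event $\{Q(0)>u\}$ says that an fBm crosses a straight line. By Ehrhard's
inequality, the discrepancy between a crossing probability and a one-point Gaussian
tail, measured on the scale of normal quantiles, is a convex function of the barrier.
It is bounded on a large set of barriers, and so it changes very little when the line
is slightly perturbed (Proposition \ref{p.barrier}).
\item Exponential tilting turns Laplace transforms conditional on $\{Q(0)>u\}$ into
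just such perturbations. This gives the conditional limit of the rescaled queue,
together with tightness (Proposition \ref{p.limit}).
\item By stationarity, paths that start far below $u$ and still exceed $u$ within the
windows can be neglected. The theorem then follows from weak convergence.
\end{enumerate}
This proves \cite[Thm 3.1]{DHL23} under its original assumptions, for all
$H\in(0,1)$ and including $x=0$ or $y=0$. Beyond elementary facts on Gaussian laws
and weak convergence, we use only Ehrhard's inequality, the Gaussian isoperimetric
inequality and Kolmogorov's continuity criterion.

Under the same assumptions on the windows, the argument also covers
$\omega=(1+a)u$ with $a>-1$, $a\ne0$. For $a>0$, \cite[Thm 3.3]{DHL23} gives an upper and a
lower asymptotic bound, and we show that the upper one is the limit. Only here do we
use the formula of \cite{HP99}, and only to evaluate $p((1+a)u)/p(u)$.

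Several of the ideas have a history. Applying Ehrhard's inequality to the tail of a
Gaussian supremum, as a function of the level, is classical; see \cite{Lif95}. Closest
in spirit to steps (i) and (ii) is the work of Hashorva and Novikov \cite{HN26} on high
Gaussian minima. They obtain an exponential overshoot from log-concavity and a rough
tail estimate, and they locate the minimiser by the Cameron--Martin formula.
For changes of measure in the theory of Gaussian extremes see also \cite{DY14}.
Conditioning on an exceedance at one time, and moving that time by stationarity and
Fubini's theorem, is Berman's method \cite{Ber92}; see also \cite{Alb90,DHM25}. What we
add is the use of convexity in the whole barrier. It makes Berman's approach work for
the non-Gaussian process $Q$ without knowledge of its marginal tail.

\emph{Structure of the paper}: Section \ref{s.prel} states the barrier estimate and the
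conditional limit theorem. Section \ref{s.main} states the results on \eqref{main}.
Section \ref{s.proofs} contains the proofs.

\section{Preliminary results}\label{s.prel}

Throughout, $H\in(0,1)$ and $c>0$ are fixed, $\Phi$ is the standard normal
distribution function and $\Psi=1-\Phi$. Let
\[
\ell(s)=1-H+Hs,\qquad s\ge0,
\]
be the tangent at $s=1$ to $s^H$, the standard deviation of $B_H(s)$. For a continuous
$k:[0,\infty)\to\R$ that is twice continuously differentiable on $[1/2,2]$, put
\[
\|k\|=\sup_{s\ge0}\frac{|k(s)|}{1+s}+\max_{s\in[1/2,2]}\bigl(|k'(s)|+|k''(s)|\bigr).
\]
A small perturbation of the high barrier $r\ell$ matters only through its value at
$s=1$.

\begin{prop}\label{p.barrier}
As $r\to\infty$, uniformly in $k$ with $\|k\|\le1$,
\[
\frac{\pk{\exists s\ge0:\ B_H(s)>r\ell(s)+k(s)}}{\pk{\exists s\ge0:\ B_H(s)>r\ell(s)}}
=\exp\bigl(-rk(1)+O(\|k\|)\bigr).
\]
\end{prop}

Note that $rk(1)$ need not stay bounded. This will be needed when $H>1/2$.

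Next we rescale the queue. With $t^*$, $A$ and $v$ as in \cite{DHL23}, let
\begin{equation}\label{const}
\begin{gathered}
t^*=\frac{H}{c(1-H)},\qquad A=\frac{(t^*)^{-H}}{1-H},\\
v(u)=2^{\frac1{2H}}t^*A^{-\frac1H}u^{\frac{2H-1}{H}},\qquad
\theta(u)=A^2(1-H)u^{1-2H},
\end{gathered}
\end{equation}
and define, for $t\in\R$,
\[
Y_u(t)=\theta(u)\bigl(Q(v(u)t)-u\bigr),\qquad W_H(t)=\sqrt2B_H(t)-|t|^{2H}.
\]
For a function $f$ on an interval $I$ we write
\[
[f]_I=\sup_{t,t'\in I,\ t\ne t'}\frac{|f(t)-f(t')|}{|t-t'|^{H/2}}.
\]

\begin{prop}\label{p.limit}
Fix $z\in\R$ and $T>0$. As $u\to\infty$:
\begin{enumerate}[(i)]
\item $\pk{Y_u(0)>z}\sim e^{-z}p(u)$;
\item $\E{[Y_u]_{[-T,T]}^\kappa\ \big|\ Y_u(0)>z}=O(1)$ for every $\kappa>0$;
\item given $Y_u(0)>z$, the process $Y_u$ converges weakly in $C[-T,T]$ to
$z+\mathcal E+W_H$, where $\mathcal E$ is a unit exponential random variable
independent of $W_H$.
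\end{enumerate}
\end{prop}

\section{Main results}\label{s.main}

Denote the time that $f$ spends above $\lambda$ during $I$ by
\[
L(f;I,\lambda)=\int_I\I(f(t)>\lambda)\,dt.
\]
For $x,y\ge0$ and $\lambda\in\R$, the Berman-type constants of \cite{DHL23} are
\begin{align*}
\BB^x(\TT_1)&=\int_\R e^z\,\pk{L(W_H;[0,\TT_1],z)>x}dz,\\
\BB^{x,y}(\TT_1;\lambda,\TT_2,\TT_3)&=\int_\R e^z\,
\pk{L(W_H;[0,\TT_1],z)>x,\ L(W_H;[\TT_2,\TT_3],z+\lambda)>y}dz.
\end{align*}
The assumption on the windows in \eqref{main} is the one made there:

\medskip
\noindent{\bf (T)}\quad $T_i(u)/v(u)\to\TT_i\in(0,\infty)$ as $u\to\infty$ for
$i=1,2,3$, where $0\le x<\TT_1$ and $0\le y<\TT_3-\TT_2$.
\medskip

\emph{Small fluctuation regime.} The following is \cite[Thm 3.1]{DHL23}.

\begin{theo}\label{TH1}
Let $Q$ be given by \eqref{queue} and assume {\bf (T)}. For every $\lambda\in\R$,
\[
\lim_{u\to\infty}\PP\left(u+\frac{\lambda}{A^2(1-H)}u^{2H-1},\,u\right)
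=\frac{\BB^{x,y}(\TT_1;\lambda,\TT_2,\TT_3)}{\BB^x(\TT_1)}\in(0,\infty).
\]
\end{theo}

\begin{remark}
The stationary workload is often defined as $\sup_{s\le t}(X(t)-X(s))$, $t\in\R$.
This process has the law of $Q(-t)$, $t\in\R$. Proposition \ref{p.limit} is unchanged
by time reversal, and the later proofs use only that proposition, stationarity, path
continuity and the law of $Q(0)$. Hence Theorems \ref{TH1} and \ref{TH3} hold for this
version as well.
\end{remark}

\emph{Large fluctuation regime.} Now let the two levels be proportional.

\begin{theo}\label{TH3}
Let $Q$ be given by \eqref{queue} and assume {\bf (T)}.
\begin{enumerate}[(i)]
\item For $a\in(-1,0)$ we have $\PP((1+a)u,u)\to1$ as $u\to\infty$.
\item For $a>0$ and $\tilde a=(1+a)^{(1-2H)/H}$ we have
\[
\lim_{u\to\infty}
\frac{\PP((1+a)u,u)}{\exp\left(-\frac12A^2\bigl((1+a)^{2-2H}-1\bigr)u^{2-2H}\right)}
=\tilde a^{1-H}\,\frac{\BB^{\tilde ay}(\tilde a(\TT_3-\TT_2))}{\BB^x(\TT_1)}.
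\]
\end{enumerate}
\end{theo}

\begin{remark}
Part (i) is \cite[Thm 3.3(i)]{DHL23}. The limit in (ii) is the upper bound of
\cite[Thm 3.3(ii)]{DHL23}. The lower bound stated there follows too, because the proof
shows that
\begin{equation}\label{compare}
\BB^{\tilde ax,\tilde ay}(\tilde a\TT_1;0,\tilde a\TT_2,\tilde a\TT_3)
\le\BB^{\tilde ay}(\tilde a(\TT_3-\TT_2)).
\end{equation}
\end{remark}

\section{Proofs}\label{s.proofs}

We use three classical results.
\begin{itemize}
\item[{\bf (E)}] \emph{Ehrhard's inequality} \cite{Ehr83}. Let $\gamma$ be the standard
Gaussian measure on $\R^n$, let $K_0,K_1$ be closed convex sets of positive measure,
and let $0<\alpha<1$. Then
\[
\Phi^{-1}\bigl(\gamma((1-\alpha)K_0+\alpha K_1)\bigr)\ge
(1-\alpha)\Phi^{-1}(\gamma(K_0))+\alpha\Phi^{-1}(\gamma(K_1)).
\]
\item[{\bf (I)}] \emph{The isoperimetric inequality} \cite{Bor75,ST78}. Let $Z$ be a
continuous, a.s.\ bounded, centred Gaussian process on $[0,\infty)$ with variance at most
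$1$, and let $m$ be a median of $\sup Z$. Then $\pk{\sup Z\le\rho}\ge\Phi(\rho-m)$ for
$\rho\ge m$.
\item[{\bf (K)}] \emph{Kolmogorov's criterion} \cite[Thm I.2.1 and its proof]{RY99}. Let
$V$ be a continuous process on $[-T,T]$ with
$\E{|V(t)-V(t')|^\kappa}\le M|t-t'|^{H\kappa}$ for all $t,t'$, where $\kappa>2/H$. Then
$\mathbb{E}\{[V]_{[-T,T]}^\kappa\}\le CM$, with $C$ depending only on $\kappa,H,T$.
\end{itemize}

\subsection{Proof of Proposition \ref{p.barrier}}
For a continuous barrier $h:[0,\infty)\to\R$ define
\[
G(h)=\Phi^{-1}\bigl(\pk{B_H(s)\le h(s)\text{ for all }s\ge0}\bigr),\qquad
D(h)=h(1)-G(h).
\]
The probability of crossing $h$ is $\Psi(G(h))$. Since $B_H(1)$ is standard normal,
$D$ takes values in $[0,\infty]$. Moreover, $D$ is convex. Indeed, write finitely many
values $B_H(s_i)$ as linear functions of a standard Gaussian vector. The constraints
$B_H(s_i)\le h(s_i)$ then define a polyhedron $K_h$, and
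$(1-\alpha)K_g+\alpha K_h\subset K_{(1-\alpha)g+\alpha h}$. Apply {\bf (E)} and let the
$s_i$ exhaust the non-negative rationals.

Put $\delta(s)=\ell(s)-s^H\ge0$ and $\ell_0=\ell-\delta/2$. We have
$\ell_0(s)\ge\max(s^H,\ell(s)/2)$, and $B_H(s)/s\to0$ a.s.\ as $s\to\infty$. So {\bf (I)}
applies to $B_H/\ell_0$ and gives $m\ge0$ such that $G(\rho\ell_0)\ge\rho-m$ for
$\rho\ge m$. Therefore
\begin{equation}\label{bounded}
0\le D(h)\le m\qquad\text{whenever } h(1)\ge m\text{ and }h\ge h(1)\ell_0.
\end{equation}
In particular $G(r\ell)=r+O(1)$. We claim that, as $r\to\infty$,
\begin{equation}\label{flat}
D(r\ell+k)-D(r\ell)\le O(\|k\|/r),
\end{equation}
uniformly over any set of functions $k$ on which $\|k\|$ is bounded. We may assume
$k\ne0$.

\step{The case $k'(1)=Hk(1)$}
Both $k-k(1)\ell$ and $\delta$ vanish at $s=1$ together with their first derivatives.
Also, $\delta''$ is bounded away from zero on $[1/2,2]$, and $\delta(s)/(1+s)$ is bounded
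away from zero outside this interval. By Taylor's formula there is $C=C(H)$ such that
$\eta=C\|k\|$ satisfies
\[
|k(1)|\le\eta,\qquad |k-k(1)\ell|\le\eta\delta.
\]
Magnify the perturbation by $N=r/(3\eta)$, which exceeds $1$ for large $r$. The barrier
$h=r\ell+Nk$ has $h(1)\ge2r/3$, and
\[
h=h(1)\ell+N(k-k(1)\ell)\ge h(1)\ell-\frac r3\,\delta\ge h(1)\ell_0.
\]
By convexity and \eqref{bounded},
\[
D(r\ell+k)-D(r\ell)\le\frac{D(h)-D(r\ell)}{N}\le\frac{3m\eta}{r}.
\]

\step{The case $k(s)=\beta(s-1)$}
By self-similarity, the value of $G$ at a line $b_0+b_1s$ with $b_0,b_1>0$ depends only on
$b_0^{1-H}b_1^H$. Hence $G(r\ell+k)=G(r'\ell)$, where
\[
r'=\Bigl(r-\frac\beta{1-H}\Bigr)^{1-H}\Bigl(r+\frac\beta H\Bigr)^H=r+O(\beta^2/r).
\]
Thus $D(r\ell+k)=r-r'+D(r'\ell)$, and \eqref{flat} follows from the first case applied
to the perturbation $(r'-r)\ell$.

\step{The general case}
Let $\beta=k'(1)-Hk(1)$. Then $k$ is the average of $2k(s)-2\beta(s-1)$ and
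$2\beta(s-1)$. These two functions have norm $O(\|k\|)$ and fall under the first and the
second case respectively. So \eqref{flat} follows by convexity.

\smallskip
Convexity also gives $D(r\ell+k)-D(r\ell)\ge-(D(r\ell-k)-D(r\ell))$. Hence
\eqref{flat} holds for the absolute value of its left-hand side, that is,
\[
G(r\ell+k)-G(r\ell)=k(1)+O(\|k\|/r).
\]
Since $(\ln\Psi)'(\rho)=-\rho+O(1)$ for $\rho\ge0$, the mean value theorem yields
\[
\ln\frac{\Psi(G(r\ell+k))}{\Psi(G(r\ell))}
=-\bigl(r+O(1)\bigr)\bigl(k(1)+O(\|k\|/r)\bigr)=-rk(1)+O(\|k\|),
\]
as required.\qed

\subsection{Proof of Proposition \ref{p.limit}}
Write $\theta=\theta(u)$ and
\[
r=Au^{1-H},\qquad \ve=\frac{v(u)}{ut^*},\qquad B(s)=(ut^*)^{-H}B_H(ut^*s).
\]
Then $B$ is an fBm, and \eqref{const} gives
\[
r\ve^H=\sqrt2,\qquad \theta u=(1-H)r^2,\qquad \theta X(ut^*s)=rB(s)-Hr^2s.
\]
In particular $\ve\to0$ and $\theta u\to\infty$, and
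\[
\{Y_u(0)>z\}=\{\exists s\ge0:\ B(s)>r\ell(s)+z/r\}.
\]
Proposition \ref{p.barrier} with the constant function $k=z/r$ proves (i).

\step{Tilting}
Let $\xi$ be a finite linear combination of values of $B$, and put
$k_\xi(s)=\Cov(\xi,B(s))$. Under the probability measure with density
$e^{\xi-\Var(\xi)/2}$, the process $B-k_\xi$ is an fBm. Hence
\[
\E{e^\xi\,\I(Y_u(0)>z)}=e^{\Var(\xi)/2}\,
\pk{\exists s\ge0:\ B(s)>r\ell(s)+z/r-k_\xi(s)}.
\]
By Proposition \ref{p.barrier}, uniformly in $\xi$ with $\|k_\xi\|\le1/2$,
\begin{equation}\label{tilt}
\E{e^\xi\ \big|\ Y_u(0)>z}
=\exp\Bigl(\tfrac12\Var(\xi)+r\Cov(\xi,B(1))+O(\|k_\xi\|+1/r)\Bigr).
\end{equation}

\step{The input process}
We apply \eqref{tilt} to
\[
V_u(t)=-\theta X(v(u)t)=\zeta_u(t)+Hr^2\ve t,\qquad \zeta_u(t)=-rB(\ve t).
\]
The process $\zeta_u$ has the law of $\sqrt2B_H$, which determines the variance term
in \eqref{tilt}. By \eqref{cov}, the drift and the covariance term add up to
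\[
\mu_u(t):=Hr^2\ve t+r\Cov(\zeta_u(t),B(1))
=-|t|^{2H}+\frac{r^2}2\bigl((1-\ve t)^{2H}-1+2H\ve t\bigr)
\]
for $|t|\le T$ and large $u$. The last summand vanishes at $t=0$, and its derivative on
$[-T,T]$ is $O(r^2\ve^2)=O(\ve^{2-2H})$. Consequently, uniformly on $[-T,T]$,
\begin{equation}\label{mean}
\mu_u(t)\to-|t|^{2H},\qquad \mu_u(t)-\mu_u(t')=O(|t-t'|^H).
\end{equation}
To control the error term, take $\xi=(\zeta_u(t)-\zeta_u(t'))/|t-t'|^H$ with distinct
$t,t'\in[-T,T]$. With $b=\ve t$ and $b'=\ve t'$,
\[
k_\xi(s)=\frac{|b'|^{2H}-|b|^{2H}+|s-b|^{2H}-|s-b'|^{2H}}{\sqrt2\,|b-b'|^H}.
\]
Suppose that $\ve T\le1/4$. The numerator is at most $2|b-b'|^{2H}$ in absolute value if
$H\le1/2$, and it is $O((1+s)|b-b'|)$ if $H>1/2$. In both cases its first two
derivatives in $s$ are $O(|b-b'|)$ on $[1/2,2]$. Hence, uniformly in $t,t'$,
\begin{equation}\label{small}
\|k_\xi\|=O\bigl(\ve^{\min(H,1-H)}\bigr).
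\end{equation}

Taking $t'=0$ in \eqref{small} shows that $\|k_{\zeta_u(t)}\|\to0$. So for fixed
$\alpha_i\in\R$ and $t_i\in[-T,T]$, \eqref{tilt} and \eqref{mean} give
\[
\E{e^{\sum_{i=1}^n\alpha_iV_u(t_i)}\ \Big|\ Y_u(0)>z}\to
\E{e^{\sum_{i=1}^n\alpha_iW_H(t_i)}}.
\]
Thus the conditional finite-dimensional distributions of $V_u$ converge to those of
$W_H$. From \eqref{tilt}--\eqref{small} we also get, uniformly in distinct
$t,t'\in[-T,T]$,
\[
\E{\exp\Bigl(\pm\frac{V_u(t)-V_u(t')}{|t-t'|^H}\Bigr)\ \Big|\ Y_u(0)>z}=O(1).
\]
By {\bf (K)}, every conditional moment of $[V_u]_{[-T,T]}$ is $O(1)$. Since $V_u(0)=0$,
this implies tightness. So, given $Y_u(0)>z$, the process $V_u$ converges weakly to
$W_H$ in $C[-T,T]$.

The same holds with $z+w$ in place of $z$, for any $w\ge0$. Together with (i), this
shows that for every bounded continuous functional $F$,
\[
\E{F(V_u)\,\I(Y_u(0)>z+w)\ \big|\ Y_u(0)>z}\to e^{-w}\,\E{F(W_H)}.
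\]
Hence the pair $(Y_u(0),V_u)$, given $Y_u(0)>z$, converges weakly to
$(z+\mathcal E,W_H)$.

\step{The queue}
By \eqref{queue},
\[
Y_u(t)=V_u(t)+M_u(t)-\theta u,\qquad M_u(t)=\sup_{s\ge t}\,(-V_u(s)).
\]
For $t'<t$ we have $0\le M_u(t')-M_u(t)\le\max_{s\in[t',t]}(V_u(t)-V_u(s))$. Hence
$[Y_u]_{[-T,T]}\le2[V_u]_{[-T,T]}$, which proves (ii).

On the conditioning event $M_u(0)>\theta u+z$, and $\theta u\to\infty$. By tightness,
$M_u(0)>\max_{[-T,T]}|V_u|$ with conditional probability tending to one. In that case
$M_u$ is constant on $[-T,T]$, so $Y_u=Y_u(0)+V_u$ on this interval. This proves
(iii).\qed

\subsection{Proof of Theorem \ref{TH1}}
One statement covers the numerator and the denominator of \eqref{main} in both regimes.
Below $|\cdot|$ applied to a set is its Lebesgue measure.

\begin{prop}\label{p.soj}
For $j=1,\dots,n$, let $I_j(u)\subset[0,\infty)$ be compact intervals whose endpoints
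converge, as $u\to\infty$, to those of a compact interval $I_j$. Let $0\le x_j<|I_j|$ and
$\lambda_j(u)\to\lambda_j\in[-\infty,\infty)$, with $\lambda_1(u)\equiv0$. Then
\begin{multline*}
\lim_{u\to\infty}\frac{\pk{L(Y_u;I_j(u),\lambda_j(u))>x_j,\ j\le n}}{p(u)}\\
=\int_\R e^z\,\pk{L(W_H;I_j,z+\lambda_j)>x_j,\ j\le n}dz\in(0,\infty).
\end{multline*}
In particular, deleting a condition with $\lambda_j=-\infty$ does not change the limit.
\end{prop}

\begin{proof}
Let $\mathcal A_u$ be the event on the left and $\pi(z)$ the probability on the right.
Choose $T$ so that all $I_j$ lie in $[0,T)$, and fix $K\ge1$.

\step{Paths with $Y_u(0)\le-K$}
Put $\Lambda=[Y_u]_{[0,T]}$. On $\mathcal A_u\cap\{Y_u(0)\le-K\}$ there is
$t_2\in[0,T]$ with $Y_u(t_2)>0$, and so $K\le\Lambda T^{H/2}$. If $t_1$ is the last time
before $t_2$ at which $Y_u=-1$, then $1\le\Lambda^{2/H}(t_2-t_1)$ and $Y_u>-1$ on
$(t_1,t_2]$. Multiplying the two inequalities, we find that on this event
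\[
K\le T^{H/2}\Lambda^{1+2/H}\int_0^T\I(Y_u(t)>-1)\,dt.
\]
For each $t\in[0,T]$ we have $\Lambda\le[Y_u]_{[t-T,t+T]}$. By Fubini's theorem,
stationarity, and Proposition \ref{p.limit}(i),(ii) with $z=-1$,
\begin{equation}\label{low}
\pk{\mathcal A_u,\ Y_u(0)\le-K}
\le\frac{T^{1+H/2}}K\,\E{[Y_u]_{[-T,T]}^{1+2/H}\,\I(Y_u(0)>-1)}\le\frac CK\,p(u)
\end{equation}
for large $u$, where $C$ does not depend on $K$ or $u$.

\step{Paths with $Y_u(0)>-K$}
Condition on this event and let $u\to\infty$ along any sequence. By Proposition
\ref{p.limit}(iii) and Skorokhod's representation, we may assume that a.s.\
$Y_u\to f=W_H+\mathcal E-K$ uniformly on $[0,T]$.

The function $\lambda\mapsto L(f;I_j,\lambda)$ is non-increasing and right-continuous,
and $0\le x_j<|I_j|$. So there is a finite $q_j\ge\min_{I_j}f$ such that
$L(f;I_j,\lambda)>x_j$ exactly when $\lambda<q_j$. As $q_j$ is the sum of $\mathcal E$
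and a function of $W_H$, we have $q_j\ne\lambda_j$ a.s. Pick a real $w$ strictly between
$q_j$ and $\lambda_j$.

If $\lambda_j<q_j$, then $L(f;I_j,w)>x_j$, and eventually $Y_u>\lambda_j(u)$ at all points
of $[0,T]$ where $f>w$. So the $j$th condition in $\mathcal A_u$ eventually holds.

If $\lambda_j>q_j$, then eventually $Y_u$ exceeds $\lambda_j(u)$ within $[0,T]$ only on
the compact set $S=\{t\in[0,T]:f(t)\ge w\}$. If $S$ misses $I_j$, it eventually misses
$I_j(u)$. Otherwise the continuous function $f$ takes every value in $(q_j,w)$ on $I_j$,
so $|S\cap I_j|<L(f;I_j,q_j)\le x_j$. In both cases the $j$th condition eventually fails.

Thus $\pk{\mathcal A_u\mid Y_u(0)>-K}\to\pk{\lambda_j<q_j,\ j\le n}=\E{\pi(K-\mathcal E)}$.
By Proposition \ref{p.limit}(i),
\begin{equation}\label{high}
\lim_{u\to\infty}\frac{\pk{\mathcal A_u,\ Y_u(0)>-K}}{p(u)}
=e^K\,\E{\pi(K-\mathcal E)}=\int_{-\infty}^Ke^z\pi(z)\,dz.
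\end{equation}

Combining \eqref{low} with \eqref{high} and letting $K\to\infty$ gives the asserted
limit. The choice $K=1$ shows that it is at most $C+e$. It is positive because
$\pi(z)\to1$ as $z\to-\infty$.
\end{proof}

To deduce Theorem \ref{TH1}, note that its second level is $u+\lambda/\theta(u)$, and
that $Q(v(u)t)$ exceeds this level exactly when $Y_u(t)>\lambda$. Take
\begin{equation}\label{windows}
I_1(u)=\Bigl[0,\frac{T_1(u)}{v(u)}\Bigr],\qquad
I_2(u)=\Bigl[\frac{T_2(u)}{v(u)},\frac{T_3(u)}{v(u)}\Bigr],\qquad x_1=x,\qquad x_2=y,
\end{equation}
and $\lambda_2(u)=\lambda$. By Proposition \ref{p.soj} with $n=2$ and with $n=1$, the
numerator and the denominator of the conditional probability \eqref{main} are asymptotic to
\[
\BB^{x,y}(\TT_1;\lambda,\TT_2,\TT_3)\,p(u)\qquad\text{and}\qquad\BB^x(\TT_1)\,p(u)
\]
respectively. Both constants lie in $(0,\infty)$, and $p(u)$ cancels.\qed

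\subsection{Proof of Theorem \ref{TH3}}
\underline{Case $a\in(-1,0)$.}
Apply Proposition \ref{p.soj} with \eqref{windows} and
$\lambda_2(u)=au\theta(u)\to-\infty$. The second condition can be deleted, so the
numerator and the denominator of \eqref{main} are asymptotically equal.

\smallskip
\noindent\underline{Case $a>0$.}
Let $u'=(1+a)u$, so that $v(u)/v(u')=\tilde a$. The numerator of \eqref{main} is the
probability in Proposition \ref{p.soj} at level $u'$, with the windows interchanged:
\[
I_1=[\tilde a\TT_2,\tilde a\TT_3],\quad x_1=\tilde ay,\qquad
I_2=[0,\tilde a\TT_1],\quad x_2=\tilde ax,\qquad
\lambda_2(u')=-au\theta(u')\to-\infty.
\]
Delete the second condition, and use stationarity to shift the remaining window so that
it starts at $0$. By Proposition \ref{p.soj} with $n=1$, the numerator is asymptotic to
$\BB^{\tilde ay}(\tilde a(\TT_3-\TT_2))\,p(u')$. Replacing $\lambda_2(u')$ by $0$ makes
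the event smaller, which proves \eqref{compare}. Dividing by the denominator gives
\begin{equation}\label{ratio}
\PP((1+a)u,u)\sim
\frac{\BB^{\tilde ay}(\tilde a(\TT_3-\TT_2))}{\BB^x(\TT_1)}\cdot\frac{p((1+a)u)}{p(u)}.
\end{equation}
Finally, by \cite{HP99} (see also \cite[Section 2.2]{DHR26}), there is a constant
$C_H\in(0,\infty)$ such that $p(u)\sim C_Hr^{1/H-1}\Psi(r)$ as $u\to\infty$, where
$r=Au^{1-H}$. Since $\Psi(r)\sim e^{-r^2/2}/(r\sqrt{2\pi})$ and
$(1+a)^{(1-H)(1/H-2)}=\tilde a^{1-H}$, we obtain
\[
\frac{p((1+a)u)}{p(u)}\sim\tilde a^{1-H}
\exp\Bigl(-\tfrac12A^2\bigl((1+a)^{2-2H}-1\bigr)u^{2-2H}\Bigr).
\]
Substituting this into \eqref{ratio} proves (ii).\qed

\begin{thebibliography}{99}

\bibitem{Nor94} I.~Norros, ``A storage model with self-similar input,''
\emph{Queueing Systems}, vol.~16, pp.~387--396, 1994.

\bibitem{DHL23} K.~D\k{e}bicki, E.~Hashorva, and P.~Liu, ``Sojourns of fractional
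Brownian motion queues: transient asymptotics,'' \emph{Queueing Systems}, vol.~105,
pp.~139--170, 2023. Theorem numbers refer to arXiv:2308.15662.

\bibitem{HP99} J.~H\"usler and V.~I. Piterbarg, ``Extremes of a certain class of
Gaussian processes,'' \emph{Stochastic Process. Appl.}, vol.~83, pp.~257--271, 1999.

\bibitem{Pit01} V.~I. Piterbarg, ``Large deviations of a storage process with
fractional Brownian motion as input,'' \emph{Extremes}, vol.~4, pp.~147--164, 2001.

\bibitem{DK14} K.~D\k{e}bicki and K.~M. Kosi\'nski, ``On the infimum attained by the
reflected fractional Brownian motion,'' \emph{Extremes}, vol.~17, pp.~431--446, 2014.

\bibitem{DL16} K.~D\k{e}bicki and P.~Liu, ``Extremes of stationary Gaussian storage
models,'' \emph{Extremes}, vol.~19, pp.~273--302, 2016.

\bibitem{DKKM26} K.~D\k{e}bicki, K.~K\k{e}pczy\'nski, N.~Kriukov, and M.~Mandjes,
``Extremal behavior of a fractional Brownian motion driven queue over a random time
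interval,'' arXiv:2612.33391, 2026.

\bibitem{DHLM} K.~D\k{e}bicki, E.~Hashorva, P.~Liu, and Z.~Michna, ``Sojourn times of
Gaussian related random fields,'' arXiv:2101.11603, 2021.

\bibitem{DHR26} K.~D\k{e}bicki, E.~Hashorva, and T.~Rolski, ``Exact asymptotics for
Gaussian extremes: scalar methods and vector extensions,'' arXiv:2612.45775, 2026.

\bibitem{Lif95} M.~A. Lifshits, \emph{Gaussian Random Functions}. Kluwer, 1995.

\bibitem{HN26} E.~Hashorva and S.~Novikov, ``High minima of Gaussian processes:
overshoots and minimizer locations,'' arXiv:2607.20714, 2026.

\bibitem{DY14} A.~B. Dieker and B.~Yakir, ``On asymptotic constants in the theory of
extremes for Gaussian processes,'' \emph{Bernoulli}, vol.~20, pp.~1600--1619, 2014.

\bibitem{Ber92} S.~M. Berman, \emph{Sojourns and Extremes of Stochastic Processes}.
Wadsworth \& Brooks/Cole, 1992.

\bibitem{Alb90} J.~M.~P. Albin, ``On extremal theory for stationary processes,''
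\emph{Ann. Probab.}, vol.~18, pp.~92--128, 1990.

\bibitem{DHM25} K.~D\k{e}bicki, E.~Hashorva, and Z.~Michna, ``Sojourns of vector-valued
stationary Gaussian random fields,'' arXiv:2510.06930, 2025.

\bibitem{Ehr83} A.~Ehrhard, ``Sym\'etrisation dans l'espace de Gauss,''
\emph{Math. Scand.}, vol.~53, pp.~281--301, 1983.

\bibitem{Bor75} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,''
\emph{Invent. Math.}, vol.~30, pp.~207--216, 1975.

\bibitem{ST78} V.~N. Sudakov and B.~S. Tsirel'son, ``Extremal properties of half-spaces
for spherically invariant measures,'' \emph{J. Soviet Math.}, vol.~9, pp.~9--18, 1978.

\bibitem{RY99} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion},
3rd ed. Springer, 1999.

\end{thebibliography}

\end{document}
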